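# Complete Partial Optimality in the Linear Ordering Problem, up to Perturbations of the Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial optimality condition for the linear ordering problem proves that one element precedes another in an optimal order. We ask how much can be proved efficiently on an arbitrary instance with $n$ elements. Call a pair $\epsilon$-robust if its optimal order survives every perturbation of the cost differences by at most $\epsilon$ times the largest one. We give a deterministic algorithm that never fixes a pair wrongly and fixes every $\epsilon$-robust pair, in time $\exp(\mathrm{poly}(1/\epsilon)\log^3 n)$. Polynomial time is impossible, even for $\epsilon=1/8$, unless 3-SAT with $m$ clauses can be decided in time $\exp(m^{3/4}\,\mathrm{polylog}\,m)$. For every fixed $\epsilon$, however, a polynomial-time algorithm leaves open at most $4(1+\epsilon)$ times as many pairs as are not robust.

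## 1. Introduction

This article concerns the part of an optimal linear order that can be found, with proof, without solving the whole problem.

**Definition 1.1.** Let $A$ be a set of $n\ge 2$ elements, with a rational cost $c_{ab}$ for any distinct $a,b\in A$. An *order* is a bijection $\sigma\colon A\to[n]$. The *linear ordering problem* asks for an order that minimizes
$$\varphi_c(\sigma)=\sum_{\sigma(a)<\sigma(b)}c_{ab}.$$

The optimal orders depend only on the skew-symmetric *weights* $w_{ab}=c_{ba}-c_{ab}$, with $w_{aa}=0$. We scale the costs so that $\|w\|_\infty\le1$.

Stein & Andres (2024) establish conditions under which $a$ precedes $b$ in an optimal order, and they measure empirically how many pairs these conditions fix. This leaves open which pairs an efficient method can be *guaranteed* to fix. It cannot be all of them, as the problem is NP-hard. When costs are learned or estimated, the pairs that matter are those whose order is not an artifact of small errors in the costs.

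**Definition 1.2.** Let $X_\epsilon$ be the set of orders that are optimal for at least one skew-symmetric $w'$ with $\|w'-w\|_\infty\le\epsilon$. A pair $ab$ is *$\epsilon$-robust* if $a$ precedes $b$ in every order in $X_\epsilon$. An unordered pair is *fragile* if neither of its orientations is $\epsilon$-robust. Let $N_\epsilon$ be the number of fragile pairs, and let $J_a$ be the smallest interval that contains $\{\sigma(a)\mid\sigma\in X_\epsilon\}$.

Robustness of one pair assumes nothing about the rest of the instance, which may be hard and may have many distant optima. Nor does it imply a large gap in the objective. If $A=[n]$ and $w_{ab}=1$ for $a<b$, all these pairs are robust for $\epsilon<1$, yet swapping two neighbors costs only $1$.

We make three contributions. Running times omit a polynomial in the encoding length of the input.

Firstly, all robust partial optimality can be certified in quasi-polynomial time.

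**Theorem 1.3.** *Let $0<\epsilon\le1$. Given distinct elements $a_1,\dots,a_k$ and distinct positions $t_1,\dots,t_k$, a deterministic algorithm with running time $\exp(k\,\mathrm{poly}(1/\epsilon)\log^3n)$*

- *accepts if some optimal order places each $a_i$ at $t_i$, and*
- *rejects if no order in $X_\epsilon$ does.*

*In particular, in time $\exp(\mathrm{poly}(1/\epsilon)\log^3n)$ one can compute a set of pairs that hold in every optimal order and that include every $\epsilon$-robust pair.*

Secondly, partial optimality admits a polynomial-time approximation scheme. Write $\operatorname{len}I=\max I-\min I$.

**Theorem 1.4.** *Let $0<\epsilon\le1$. A deterministic algorithm with running time $n^{\mathrm{poly}(1/\epsilon)}$ computes intervals $I_a$ such that $\pi(a)\in I_a$ for every optimal order $\pi$ and every $a\in A$, and*
$$\sum_{a\in A}\operatorname{len}I_a\le(1+\epsilon)\sum_{a\in A}\operatorname{len}J_a .$$
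*These intervals fix all but at most $4(1+\epsilon)N_\epsilon$ pairs.*

Thirdly, the guarantee of Theorem 1.3 is unlikely to be attainable in polynomial time.

**Theorem 1.5.** *Let $\beta\ge1$. Suppose a deterministic algorithm with running time $\exp(O(\log^\beta n))$ outputs a set of pairs that includes every $\frac18$-robust pair, and each pair it outputs holds in at least one optimal order. Then 3-SAT with $m$ clauses can be decided in time $\exp(m^{3\beta/4}\,\mathrm{polylog}\,m)$.*

For $\beta<4/3$, this conclusion contradicts the Almost-Exponential Time Hypothesis of Manurangsi (2026). The proofs of five auxiliary lemmas are in Appendix A.

## 2. Related Work

Shekhovtsov (2014) studies partial optimality through improving maps and maximizes it within classes of such maps. Stein & Andres (2024) construct improving maps for linear orders, and Stein et al. (2026) do so for preorders. For Kemeny rankings, pairs are fixed by majority rules (Betzler et al., 2014; Milosz & Hamel, 2020; Phung & Hamel, 2025). These are sufficient conditions. We know of no earlier method that is complete relative to the optimal orders of nearby instances. Without such slack, determining a Kemeny winner is complete for parallel access to NP (Hemaspaandra et al., 2005).

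The closest worst-case guarantee is that of Karpinski & Schudy (2010). For nonnegative costs with $c_{ab}+c_{ba}=1$, they confine each element to a radius around its position in an approximate solution. Their radii are at least of order $\sqrt{\mathrm{OPT}}$, even when no pair is fragile. Braverman & Mossel (2008) bound displacements on planted random instances, passing from an average bound to a pointwise one.

Robustness of an entire solution is the stability of Bilu & Linial (2012). Lang et al. (2019) prove that an LP relaxation of Potts models is persistent on stable blocks. Robustness of single variables appears in optimization with interval data (Yaman et al., 2001). Finding *one* optimal solution of a nearby instance is the aim of certified algorithms (Makarychev & Makarychev, 2020). Our Lemma 6.1 is of that kind, but one such solution does not tell which of its pairs hold in an optimum of the given instance.

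Our proofs use several known ideas:

- Combining single-element moves with additive approximation on intervals is due to Kenyon-Mathieu & Schudy (2007), as is the square-root bound on elements that cross a cut.
- Tilting an objective toward a near-optimum goes back to Ekeland (1974).
- Lemma 3.2 adapts the sampling argument of Goldreich et al. (1998).
- Section 5 builds on guessing linear statistics and solving a linear program (Arora et al., 2002), and on small descriptions of approximate best responses (Lipton et al., 2003).
- Lemma 5.1 is the multiplicative weights argument, as used by Hardt & Rothblum (2010).

The main new ingredient is Proposition 4.4, which passes from one scale to the next without accumulating error.

## 3. Preliminaries

Write $\sigma_p=\sigma^{-1}(p)$. For orders $\sigma,\tau$, let
$$\operatorname{Inv}(\sigma,\tau)=\{ab\mid\sigma(a)<\sigma(b),\ \tau(b)<\tau(a)\}.$$
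Let $d(\sigma,\tau)$ be the size of this set and $w(\sigma,\tau)$ its total weight, so that $w(\sigma,\tau)=\varphi_c(\tau)-\varphi_c(\sigma)$. It follows that
$$\rho\in X_\gamma\quad\Longrightarrow\quad w(\rho,\tau)\ge-\gamma\,d(\rho,\tau)\ \text{ for all }\tau. \tag{1}$$

For an interval $W$ of positions, $d_W(\sigma,\tau)$ and $w_W(\sigma,\tau)$ count only the pairs within $\sigma^{-1}(W)$. Thus $w_W(\sigma,\tau)$ is the change in cost when these elements are rearranged as in $\tau$. The order $\sigma^{p\to q}$ is obtained from $\sigma$ by moving $\sigma_p$ to position $q$. The *tilt* of $w$ toward $\rho$ is
$$w^{\rho,\gamma}_{ab}=w_{ab}+\gamma\operatorname{sign}(\rho(b)-\rho(a)).$$

Throughout Sections 4–6, $\gamma$ is the largest power of two with $\gamma\le\epsilon/5$, and
$$\eta=2^{-11}\gamma^2,\qquad \xi=\gamma\eta/64,\qquad\delta=\gamma\xi^2/32,\qquad\theta=\delta/256 .$$
Let $L_0$ be the least power of two with $L_0\ge n/\eta$. A *scale* is a power of two $L$ with $1/\eta\le L\le L_0$. The *window* $W(p,L)=[n]\cap[p-L,p+L]$ has at most $3L$ positions.

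Two intervals *overlap* if the maximum of each exceeds the minimum of the other. If $a$ and $b$ are confined to intervals that do not overlap, their relative order is fixed.

**Lemma 3.1.** *If some order $\pi$ has $\pi(a)\in I_a$ for all $a$, then at most $2\sum_a\operatorname{len}I_a$ pairs of these intervals overlap. Moreover, $N_\epsilon/2\le\sum_a\operatorname{len}J_a\le2N_\epsilon$.*

**Lemma 3.2.** *Let $\|w\|_\infty\le2$. In time $n^{\mathrm{poly}(1/\theta)}$ one can list a family $\Phi(w)$ of orders such that, for every order $\rho$ and every interval $W$,*
$$\min_{\tau\in\Phi(w)}w_W(\rho,\tau)\le\min_\tau w_W(\rho,\tau)+\theta|W|^2 .$$

We use two standard tools.

**Covering.** Given finitely many intervals $[z-\lambda_z,z+\lambda_z]$, select disjoint ones greedily by decreasing $\lambda_z$. Then every center $z'$ has a selected center $z$ with $\lambda_z\ge\lambda_{z'}$ and $|z-z'|\le2\lambda_z$.

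**Dependent rounding** (Gandhi et al., 2006). Edge values $y\in[0,1]^E$ on a bipartite graph can be rounded to a random $Y\in\{0,1\}^E$ with $\mathbb EY=y$ such that every integral degree is preserved. The variables at any one vertex are negatively correlated, so their sums with coefficients in $[0,1]$ obey the Chernoff bounds. Consider a vertex of integral degree $b$ and coefficients $h_e\in[-1,1]$ on its edges. The Chernoff bound for the coefficients $(1+h_e)/2$ gives
$$\Pr\Big[\sum_e h_e(Y_e-y_e)>\theta b\Big]\le e^{-\theta^2b/12}. \tag{2}$$

## 4. Partial Optimality Conditions

The condition of this section takes bounds on how far elements can be from their positions in a reference order, and it halves one of these bounds.

**Definition 4.1.** Let $\rho$ be an order, $p\in[n]$, $L$ a scale and $W=W(p,L)$. We say that $\rho$ has *margin $\mu$ at $(p,L)$* if
$$w_W(\rho,\tau)\ge\mu\,d_W(\rho,\tau)-\delta L^2\quad\text{for all orders }\tau, \tag{3}$$
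$$w(\rho,\rho^{p\to q})\ge\mu\,|q-p|-\delta L\quad\text{for all }q\in W. \tag{4}$$
Radii $r\colon A\to\mathbb R_{\ge0}$ are *valid* if $|\pi(u)-\rho(u)|\le r(u)$ for every optimal $\pi$ and every $u$. An *intruder* at $(p,L)$ is an element $u$ with $r(u)>\eta L$ and $|\rho(u)-p|\le L+r(u)$.

In Sections 4.1 and 4.2, we identify $A$ with $[n]$ via $\rho$. We let $F$ be the set of intruders at $(p,L)$ and $\pi$ any optimal order. For valid radii, the definition of $F$ gives:

$(*)$ If $u\notin F$ and the interval between $u$ and $\pi(u)$ meets $W$, then $|\pi(u)-u|\le\eta L$.

### 4.1. Window Sorting

We first bound the number of inversions of $\pi$ near $p$. The map we use is a composition of the grouping maps of Stein & Andres (2024), restricted to a window.

**Definition 4.2.** For an interval $V\subseteq W$, the *window sorting map* rearranges $U=\pi^{-1}(W)$ within the positions $W$. First come the elements of $U$ smaller than $\min V$, ordered as in $\pi$. Next comes $U\cap V$, in increasing order. Last come the elements of $U$ larger than $\max V$, ordered as in $\pi$.

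**Lemma 4.3.** *Let $\|w\|_\infty\le2$ and let $r$ be valid. If $\rho$ has margin $\gamma$ at $(p,L)$ and $|F|\le\delta L$, then*
$$d_{W(p,L/2)}(\rho,\pi)\le\xi^2L^2 .$$

*Proof.* Let $\nu=1/(8\eta)$. For $0\le j\le\nu$, let $W_j=W(p,L/2+2j\eta L)$. Let $E_j$ be the set of pairs of $\operatorname{Inv}(\rho,\pi)$ within $W_j$, and let $i_j=|E_j|$.

Fix $j<\nu$ and apply the window sorting map with $V=W_j$. It reverses exactly the set $E$ of those $ab\in\operatorname{Inv}(\rho,\pi)$ for which $a,b\in U$ and $[a,b]$ meets $W_j$. Since $\pi$ is optimal, $w(E)\le0$.

By $(*)$, we have $W_\nu\setminus F\subseteq U$. So every pair in $E_j\setminus E$ contains an intruder. Also by $(*)$, an inverted pair $ab$ within $U\setminus F$ has $b-a\le2\eta L$. So every pair in $E\setminus E_{j+1}$ contains an intruder. Each of these two sets has at most $3L|F|$ pairs. Hence
$$|E\,\triangle\,E_j|\le i_{j+1}-i_j+6\delta L^2 .$$
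Condition (3), applied to $\rho$ with $W_j$ rearranged as in $\pi$, gives $w(E_j)\ge\gamma i_j-\delta L^2$. Since $\|w\|_\infty\le 2$, we obtain
$$\gamma\,i_j\le2(i_{j+1}-i_j)+13\delta L^2 .$$

Suppose $i_0>\xi^2L^2$. Then $13\delta L^2\le\gamma i_j/2$, so $i_{j+1}\ge(1+\gamma/4)\,i_j\ge2^{\gamma/4}i_j$ for all $j<\nu$. Using $2^{1/\gamma}\ge1/\gamma$,
$$i_\nu>2^{\gamma\nu/4}\xi^2L^2=2^{64/\gamma}\,2^{-34}\gamma^6L^2\ge2^{24}L^2 .$$
This exceeds $|W|^2$, a contradiction. □

### 4.2. Insertion

Moving a single element turns the bound on inversions into a bound on one position.

**Proposition 4.4.** *Under the hypotheses of Lemma 4.3, if $r(p)\le\eta L$, then every optimal $\pi$ satisfies $|\pi(p)-p|\le\eta L/2$.*

*Proof.* For an integer $t$ with $|t-p|\le2\eta L$, let
$$x(t)=|\{u\le t\mid\pi(u)>t\}|=|\{u>t\mid\pi(u)\le t\}| .$$
By $(*)$, the elements of these two sets that are not intruders lie in $W(p,L/2)$. Each element of the first set is inverted with each element of the second. Lemma 4.3 therefore gives $x(t)\le|F|+\xi L\le2\xi L$.

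Let $q=\pi(p)$. By symmetry, assume $q>p$, and let $Q=[p,q]$. As $q-p\le\eta L$ and $\eta L\ge1$,
$$|Q\,\triangle\,\pi^{-1}(Q)|\le2x(p-1)+2x(q)\le8\xi L .$$
Moving the element $p$ back to position $p$ does not improve $\pi$, so $\sum_{u\in\pi^{-1}(Q)}w_{pu}\le0$. Together with (4), this yields
$$\gamma(q-p)-\delta L\le\sum_{u\in Q}w_{pu}\le16\xi L .$$
Thus $q-p\le17\xi L/\gamma\le\eta L/2$. □

### 4.3. Tilting

Applied to tilted weights, Proposition 4.4 shows that approximate conditions around a few positions suffice to realize these positions in an exact optimum of a nearby instance.

Let $\emptyset\ne T\subseteq[n]$ and $1\le\ell\le n$. Call $(p,L)$ *relevant* if $L$ is a scale, $L\ge\ell$ and $\operatorname{dist}(p,T)\le2L$.

**Corollary 4.5.** *Let $\|w\|_\infty\le1$. If $\rho$ has margin $0$ at every relevant $(p,L)$, then some $\sigma\in X_\gamma$ satisfies $|\sigma(\rho_t)-t|\le\eta\ell$ for all $t\in T$.*

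*Proof.* With respect to $w^{\rho,\gamma}$, the order $\rho$ has margin $\gamma$ at every relevant $(p,L)$. We construct valid radii for these weights, identifying $A$ with $[n]$ via $\rho$. Start with $r\equiv\eta L_0\ge n$. Go through the scales $L\ge\ell$ in decreasing order, and set $r(p)=\eta L/2$ for every relevant $(p,L)$.

To justify round $L$, consider an element $u$ at the start of that round, and let $D=\operatorname{dist}(u,T)$. If $D\le4L$, then $r(u)=\eta L$. If $D>4L$, the last round $L'$ that changed $r(u)$ has $L'<D$, so $r(u)<\eta D/2$. In that case every relevant $(p,L)$ satisfies
$$|u-p|\ge D-2L>D/2>L+r(u).$$
So there are no intruders, and Proposition 4.4 applies.

The last scale is either less than $2\ell$ or equal to $1/\eta$. The final radii on $T$ are thus less than $\eta\ell$ or equal to $1/2$, and a radius of $1/2$ permits no displacement. Any optimal order $\sigma$ for $w^{\rho,\gamma}$ has the required property. □

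## 5. Efficient Algorithms

This section gives a test for prescribed positions $t_1,\dots,t_k$ of elements $a_1,\dots,a_k$, at a resolution $1\le\ell\le n$. The test enumerates coarse descriptions of orders, which become finer toward $T=\{t_1,\dots,t_k\}$.

**Slots.** Let $D(p)=\max\{\ell,\operatorname{dist}(p,T)\}$. Starting with $[n]$, split an interval $B$ into two halves, as equal as possible, whenever $|B|>\max\{1,\theta\min_BD\}$. Call the final intervals *slots*. Every slot $B$ and every $p\in B$ satisfy
$$\theta D(p)/4\le|B|\le\max\{1,\theta D(p)\}. \tag{5}$$
For the lower bound, note that $[n]$ itself is split. So $B$ has a parent $B'$, and $3|B|\ge|B'|>\theta(D(p)-|B'|)$.

The test takes as input, for each slot $B$, a *candidate set* $C_B$ that contains $\pi^{-1}(B)$ for every optimal $\pi$.

**Sketches.** Let $\Phi=\Phi(w)$. Define $h_\tau(u,v)=w_{uv}$ if $\tau(v)<\tau(u)$, and $h_\tau(u,v)=0$ otherwise. Let $\mathcal H$ consist of the functions
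$$u\mapsto\pm w_{vu},\qquad u\mapsto\pm h_\tau(u,v),\qquad u\mapsto\pm h_\tau(v,u)\qquad(v\in A,\ \tau\in\Phi).$$
For probability distributions $g,g'$ on $A$, let $\|g-g'\|_{\mathcal H}=\max_{h\in\mathcal H}\langle g-g',h\rangle$. Let $\mathbf u_S$ be the uniform distribution on $S$.

**Lemma 5.1.** *Let $C\subseteq A$, $1\le b\le|C|$ and $j=\lfloor\log_{1+\theta^2/4}(|C|/b)\rfloor$. One can list a* net *of at most $(|\mathcal H|+1)^j$ distributions such that every $S\subseteq C$ of size $b$ has $\|\mathbf u_S-g\|_{\mathcal H}\le\theta$ for some $g$ in the net.*

Call a slot *small* if $|B|\le s:=12\theta^{-2}\lceil\log_2(n|\mathcal H|)\rceil$. A *sketch* assigns a distribution $g_B$ to each slot. For a small slot, $g_B=\mathbf u_{S_B}$ for some $S_B\subseteq C_B$ of size $|B|$. For any other slot, $g_B$ belongs to the net for $C_B$ and $|B|$.

Write $g_p=g_B$ for $p\in B$, and define
$$\Gamma(W,\tau)=\sum_{\substack{i,j\in W\\ i<j}}\ \mathbb E_{u\sim g_i,\,v\sim g_j}\,h_\tau(u,v),\qquad
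\Delta(v,p,q)=\operatorname{sign}(q-p)\sum_i\mathbb E_{u\sim g_i}\,w_{vu}.$$
In $\Gamma$, the elements $u$ and $v$ are drawn independently. In $\Delta$, the index $i$ runs from $p$ (excluded) to $q$ (included).

Let $\Delta_\sigma$ be defined like $\Delta$, with the point mass at $\sigma_i$ in place of $g_i$. Then $\Delta_\sigma(\sigma_p,p,q)=w(\sigma,\sigma^{p\to q})$. An order $\sigma$ *fits* the sketch if $\|\mathbf u_{\sigma^{-1}(B)}-g_B\|_{\mathcal H}\le2\theta$ for every slot $B$.

**Lemma 5.2.** *Let $\sigma$ fit the sketch, let $(p,L)$ be relevant and let $W=W(p,L)$. For all $v\in A$, $q\in W$ and $\tau\in\Phi$,*
$$|\Delta_\sigma(v,p,q)-\Delta(v,p,q)|\le18\theta L,\qquad|w_W(\sigma,\tau)-\Gamma(W,\tau)|\le108\theta L^2 .$$

**The test.** Call $v$ *eligible* for $B$ if $\Delta(v,p,q)\ge-20\theta L$ for all relevant $(p,L)$ with $p\in B$ and all $q\in W(p,L)$. The test accepts if some sketch has both of the following properties.

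(S1) $\Gamma(W(p,L),\tau)\ge-108\theta L^2$ for all relevant $(p,L)$ and all $\tau\in\Phi$.

(S2) The following linear system in variables $y_{vB}\ge0$ is feasible:
$$\sum_By_{vB}=1,\qquad\sum_vy_{vB}=|B|,\qquad\big\|y_{\cdot B}/|B|-g_B\big\|_{\mathcal H}\le\theta .$$
In addition, $y_{vB}=0$ if $v$ is not eligible for $B$; $y_{vB}=1$ if $B$ is small and $v\in S_B$; and $y_{a_iB}=1$ if $t_i\in B$.

Each sketch is checked in time $n^{\mathrm{poly}(1/\epsilon)}$.

**Proposition 5.3.** *If some optimal order places each $a_i$ at $t_i$, the test accepts. If the test accepts, some $\sigma\in X_\gamma$ satisfies $|\sigma(a_i)-t_i|\le\eta\ell$ for all $i$.*

*Proof.* Firstly, let $\pi$ be such an optimal order. For small slots choose $S_B=\pi^{-1}(B)$. For the others choose $g_B$ within $\theta$ of $\mathbf u_{\pi^{-1}(B)}$. Optimality gives $w_W(\pi,\tau)\ge0$, so (S1) follows from Lemma 5.2.

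Let $y_{vB}$ indicate whether $\pi(v)\in B$. For (S2), only eligibility needs proof. Let $\pi(v)\in B$, let $(p,L)$ be relevant with $p\in B$, and let $q\in W(p,L)$. By (5), $|B|-1\le2\theta L$. If $q\in B$, the sum $\Delta_\pi(v,p,q)$ has at most $|B|-1$ terms. Otherwise, it differs in at most $|B|-1$ terms from $\Delta_\pi(v,\pi(v),q)$, which is nonnegative by optimality. In both cases $\Delta_\pi(v,p,q)\ge-2\theta L$. By Lemma 5.2, $v$ is eligible for $B$.

Secondly, let a sketch satisfy (S1) and (S2). Apply dependent rounding to $y$. This assigns exactly $|B|$ eligible elements to each slot $B$. It assigns $S_B$ to each small slot, and $a_i$ to the slot of $t_i$. Let $\rho$ be any order that respects this assignment and has $\rho(a_i)=t_i$ for all $i$.

For a slot that is not small, the probability in (2) is less than $1/(n|\mathcal H|)$. By the union bound, $\rho$ fits the sketch for some outcome of the rounding. Fix this outcome.

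Let $(p,L)$ be relevant. Eligibility and Lemma 5.2 give $w(\rho,\rho^{p\to q})\ge-38\theta L$ for all $q\in W(p,L)$. Property (S1) and Lemma 5.2 give $w_W(\rho,\tau)\ge-216\theta L^2$ for all $\tau\in\Phi$. By Lemma 3.2, $w_W(\rho,\tau)\ge-225\theta L^2$ for all orders $\tau$. As $\delta=256\theta$, the order $\rho$ has margin $0$ at $(p,L)$. Corollary 4.5 now yields $\sigma$. □

*Proof of Theorem 1.3.* Take $\ell=1$ and $C_B=A$. Since $\eta<1$ and $X_\gamma\subseteq X_\epsilon$, Proposition 5.3 gives both guarantees. By (5), the number of slots is at most
$$\sum_{p\in[n]}\frac4{\theta D(p)}=O(k\,\theta^{-1}\log n).$$
Each slot admits $n^{\mathrm{poly}(1/\epsilon)\log n}$ choices of $g_B$, which gives the running time.

For the last claim, take $k=2$. Fix the pair $ab$ if the test rejects every choice of positions that puts $b$ before $a$. □

## 6. Combining Partial Optimality

To prove Theorem 1.4, we first iterate Proposition 4.4 on the given instance. The resulting radii make the candidate sets so small that only polynomially many sketches remain.

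**Lemma 6.1.** *An order $\rho\in X_\gamma$ can be computed in time $n^{\mathrm{poly}(1/\epsilon)}$.*

*Proof.* Start with any order $\rho$, and consider all windows $W=W(p,L)$. If some $q\in W$ has $w(\rho,\rho^{p\to q})<-\delta L$, make that move. If some $\tau\in\Phi(w)$ has $w_W(\rho,\tau)<-\delta L^2/2$, rearrange $W$ as in $\tau$. Repeat until neither step applies.

Each step lowers the cost by at least $\delta$, so there are at most $n^2/\delta$ steps. By Lemma 3.2, the final order has margin $0$ everywhere. Corollary 4.5 with $T=[n]$ and $\ell=1$ gives $\rho\in X_\gamma$. □

For the rest of this section, fix this $\rho$ and identify $A$ with $[n]$ via $\rho$.

**Lemma 6.2.** *If $w(\rho,\tau)\le\gamma\,d(\rho,\tau)$, then at least half of the pairs in $\operatorname{Inv}(\rho,\tau)$ are fragile.*

*Proof.* Let $\sigma$ be optimal for $w^{\tau,\epsilon}$. Let $d=d(\rho,\tau)$ and $x=d(\tau,\sigma)$. By (1),
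$$0\ge w(\tau,\sigma)+\epsilon x=w(\rho,\sigma)-w(\rho,\tau)+\epsilon x\ge-\gamma(d+x)-\gamma d+5\gamma x .$$
Hence $x\le d/2$. So the orders $\rho,\sigma\in X_\epsilon$ disagree on at least half of $\operatorname{Inv}(\rho,\tau)$. □

**Computing radii.** Initially, every element is active and has radius $\eta L_0$. Go through the scales $L$ in decreasing order. In each round, examine every active $v$, using $W=W(v,L)$ and the radii from the start of the round. Stop $v$, and set $L_v=L$, if one of the following holds:

- (a) Condition (4) fails at $(v,L)$ for $\mu=\gamma$.
- (b) Some $\tau\in\Phi(w^{\rho,-\gamma})$ has $w_W(\rho,\tau)<\gamma\,d_W(\rho,\tau)-\delta L^2/2$.
- (c) There are more than $\delta L$ intruders at $(v,L)$.

The *type* of $v$ is the first case that applies. If none applies, halve $r(v)$.

**Proposition 6.3.** *The final radii are valid, and $\sum_v\lfloor r(v)\rfloor\le N_\epsilon/\delta^2$.*

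*Proof.* If neither (a) nor (b) holds, then $\rho$ has margin $\gamma$ at $(v,L)$, by Lemma 3.2. So validity follows from Proposition 4.4. A stopped element has radius $\eta L_v$, and every other element ends with radius $1/2$. It remains to bound the sum of the $L_v$.

If $v$ has type (a), the violating move has length at least $\delta L_v/2$, because $\|w\|_\infty\le1$. By Lemma 6.2, $v$ belongs to at least $\delta L_v/4$ fragile pairs. Hence
$$\sum_{v\text{ of type (a)}}L_v\le8N_\epsilon/\delta. \tag{6}$$
If $v$ has type (b), the violating rearrangement reverses at least $\delta L_v^2/4$ pairs. By Lemma 6.2, the window $W(v,L_v)$ contains at least $\delta L_v^2/8$ fragile pairs.

An intruder $u$ at $(v,L_v)$ was stopped in an earlier round. It therefore satisfies
$$L_u\ge2L_v,\qquad|u-v|\le L_v+\eta L_u\le L_u. \tag{7}$$
Call $v$ a *root* if it has type (b), or if it has type (c) and all its intruders have type (a). Starting from any $v$ of type (b) or (c), follow intruders of type (b) or (c) until a root $z'$ is reached. By (7), $L_{z'}\ge L_v$ and $|v-z'|\le2L_{z'}$.

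Apply the covering argument to the roots with $\lambda_z=L_z$, and let $Z$ be the selected set. Every $v$ of type (b) or (c) lies within $4L_z$ of some $z\in Z$ with $L_z\ge L_v$. Hence
$$\sum_{v\text{ of type (b), (c)}}L_v\le9\sum_{z\in Z}L_z^2 .$$

The selected windows are disjoint, so the roots of type (b) contribute at most $8N_\epsilon/\delta$ to $\sum_{z\in Z}L_z^2$.

For each $z\in Z$ of type (c), charge $L_z$ to each of its intruders. This amounts to more than $\delta L_z^2$. By (7), the disjoint intervals $[z-L_z,z+L_z]$ that charge a given $u$ lie in $[u-2L_u,u+2L_u]$, so $u$ is charged at most $2L_u$. By (6), these roots contribute at most $16N_\epsilon/\delta^2$.

Altogether $\sum_vL_v\le224N_\epsilon/\delta^2$, and $224\eta\le1$. □

**Choosing the resolution.** Let $K=64/\theta^3$ and $\kappa=\epsilon\delta^2/(200K^2)$. Define
$$m(p)=\big|\{v\ne p\mid|v-p|\le r(v)\}\big|,\qquad\Lambda(t)=\max_{p\in[n]}\big(K\,m(p)-|p-t|\big).$$
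The function $\Lambda$ is 1-Lipschitz, and $0\le\Lambda\le Kn$.

**Lemma 6.4.** $\sum_t\Lambda(t)\le24K^2\sum_v\lfloor r(v)\rfloor$.

*Proof of Theorem 1.4.* For each element $a$ and each position $t$, run the test of Section 5 with
$$T=\{t\},\qquad\ell=\max\{1,\kappa\Lambda(t)\},\qquad C_B=\{v\mid\operatorname{dist}(v,B)\le r(v)\}.$$
Let $I_a$ be the smallest interval that contains the positions accepted for $a$. By Propositions 5.3 and 6.3, $\pi(a)\in I_a$ for every optimal $\pi$.

*Running time.* We have $|C_B|\le|B|+m(\min B)+m(\max B)$ and $K\,m(p)\le\Lambda(t)+D(p)$. By (5),
$$\frac{|C_B|}{|B|}\le1+\frac{\theta^2}8\Big(1+\frac{\Lambda(t)}{\min_BD}\Big)\le\frac1\kappa .$$
We count the choices for three kinds of slots.

- Small slots lie within distance $4s/\theta$ of $t$, by (5). Together they admit at most $2^{9s/(\theta\kappa)}=n^{\mathrm{poly}(1/\epsilon)}$ choices.
- Any other slot with $\min_BD>\Lambda(t)$ has $|C_B|/|B|<1+\theta^2/4$. Its net has one member.
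- The remaining slots meet $[t-\Lambda(t),t+\Lambda(t)]$ and have size at least $\theta\kappa\Lambda(t)/4$. There are $O(1/(\theta\kappa))$ of them, each with a net of size $n^{\mathrm{poly}(1/\epsilon)}$.

So there are $n^{\mathrm{poly}(1/\epsilon)}$ sketches.

*Lengths.* Let $t$ be accepted for $a$, and let $e=\operatorname{dist}(t,J_a)$. Proposition 5.3 gives $e\le\eta\ell$, and thus $e\le\kappa\Lambda(t)$ because $e$ is an integer. Since $\rho\in X_\epsilon$, we have $a\in J_a$, so $\Lambda(t)\le\Lambda(a)+\operatorname{len}J_a+e$. Hence
$$e\le2\kappa\big(\Lambda(a)+\operatorname{len}J_a\big).$$
Let $S=\sum_a\operatorname{len}J_a$. Lemma 6.4, Proposition 6.3 and Lemma 3.1 give $\sum_a\Lambda(a)\le48K^2S/\delta^2$. Therefore
$$\sum_a\operatorname{len}I_a\le\big(1+4\kappa+192\kappa K^2/\delta^2\big)S\le(1+\epsilon)S .$$
By Lemma 3.1, at most $2(1+\epsilon)S\le4(1+\epsilon)N_\epsilon$ pairs remain open. □

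## 7. Hardness

We use the following consequence of Manurangsi (2026, Theorem 7) and the PCP theorem of Dinur (2007).

*For every constant $\lambda>0$, a deterministic reduction with running time $\exp(m^{3/4}\,\mathrm{polylog}\,m)$ maps a 3-CNF formula with $m$ clauses to a graph $(V,E)$ whose vertices are partitioned into $k$ classes of size at least two. If the formula is satisfiable, the graph has a clique with one vertex in each class. Otherwise, any $k$ vertices span at most $\lambda\binom k2$ edges.*

In that reduction, a vertex is an assignment to a set of variables, and a class consists of all assignments to the same set. We take $\lambda=10^{-8}$. We may assume that $k$ is large, since otherwise the formula behind the graph has boundedly many variables.

**Construction.** Let $\mu=8|V|^2$ and $y=\lfloor k/100\rfloor$. For each $v\in V$, create a *left* element $u_v$ and a set $H_v$ of $\mu$ further left elements. Likewise create *right* elements $z_v$ and $H'_v$. Add elements $a$ and $b$ and a set $Y$ of size $4y$. The *blocks* are, in this sequence,
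$$\text{left},\quad\{a\},\quad Y,\quad\{b\},\quad\text{right}.$$
If $x$ is in an earlier block than $x'$, set $w_{xx'}=1$, with these exceptions:

- $w_{u_vz_{v'}}=-1$ if $v=v'$ or $vv'\in E$.
- $w_{xb}=\frac14$ for left $x$, and $w_{ax'}=\frac14$ for right $x'$.

Arrange each class cyclically, and let $v^+$ be the successor of $v$. For $x\in H_v$ and $x'\in H'_v$, give weight $\frac18$ to the *gadget pairs* $u_vx$, $xu_{v^+}$, $x'z_v$ and $z_{v^+}x'$. All other weights within blocks are $0$.

The instance has $O(|V|^3)$ elements. It is symmetric under reversing the order while exchanging left with right and $a$ with $b$.

**Proposition 7.1.** *If the formula is satisfiable, $b$ precedes $a$ in every optimal order.*

*Proof.* Up to a constant, the cost of an order is $\psi=\psi_1+\psi_2$. Here $\psi_1$ is the sum of $w_{xx'}$ over the reversed pairs with $x$ in an earlier block than $x'$, and $\psi_2$ is $\frac18$ times the number of reversed gadget pairs. On either side, the gadget pairs of a class form $\mu$ arc-disjoint cycles, so at least $\mu$ of them are reversed. Thus $\psi_2\ge k\mu/4$.

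Consider the following order. For each class, with clique vertex $v$, list $H_v,u_{v^+},H_{v^+},\dots$ around the cycle, stopping before $u_v$. Then list the $z_v$ of the clique, the $u_v$ of the clique, and $a,Y,b$. Finish with the remaining right elements, mirroring the beginning. Since $4y+2\le k/16$, this order has
$$\psi\le k\mu/4-15k^2/16. \tag{8}$$

Now take an optimal order. Each $x\in H_v$ precedes all non-left elements, as moving it to the front would otherwise gain at least $\frac14-\frac18$. Symmetrically, each $x'\in H'_v$ follows all non-right elements.

Let $Q$ be the set of those $u_v$ that follow some non-left element. Let $R$ be the set of those $z_v$ that precede some non-right element. Each element of $Q\cup R$ reverses $\mu$ gadget pairs. If $Q$ or $R$ had two elements in one class, then $\psi\ge k\mu/4+\mu/8-|V|^2=k\mu/4$, contradicting (8). So $|Q|,|R|\le k$. Also by (8), at least $15k^2/16$ pairs in $Q\times R$ are reversed.

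Cut the order at a point where the number of elements of $R$ before the cut equals the number of elements of $Q$ after it, and call this number $j$. Such a point exists because the difference of the two numbers goes from $-|Q|$ to $|R|$ in steps of at most one. At most $2jk-j^2$ pairs in $Q\times R$ are reversed, so $j\ge3k/4$.

If $a$ were before the cut, moving it directly behind the last non-right element would gain at least $3k/4-k/4-k/16>0$. So $a$ is after the cut. Symmetrically, $b$ is before it. □

**Proposition 7.2.** *If the formula is unsatisfiable, $ab$ is $\frac18$-robust.*

*Proof.* Let $\sigma\in X_{1/8}$, and suppose at least $2y$ elements of $Y$ precede $a$. Let $y_1$ be the first of them, and let $S$ be the set of elements strictly between $y_1$ and $a$. Let $h=\lfloor|S|/2\rfloor$, so that $h\ge k/200$ and $|S|\le3h$. We apply (1) to three moves.

Firstly, move $y_1$ behind the first $h$ elements of $S$. If $x_1$ of these are non-left, then $x_1-(h-x_1)\ge-h/8$. So $x_1\ge7h/16$.

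Secondly, move $a$ in front of the last $h$ elements of $S$. If $x_2$ of these are left, then $x_2-(h-x_2)/4\ge-h/8$. So $x_2\ge h/10$.

Thirdly, group the left elements of $S$ at the front of $S$, keeping the order within both groups. This reverses $P\ge x_1x_2\ge h^2/25$ pairs. If $e$ of them are pairs $u_vz_{v'}$ of weight $-1$, then $e-(P-e)/4\ge-P/8$. So $e\ge h^2/250$.

By averaging, any $k'\ge k$ vertices span at most $\lambda\binom{k'}2$ edges. Hence
$$e\le\lambda\max\{3h,k\}^2+3h\le h^2/2500+3h,$$
a contradiction for large $k$.

So fewer than $2y$ elements of $Y$ precede $a$. Symmetrically, fewer than $2y$ follow $b$. Some element of $Y$ therefore lies after $a$ and before $b$. □

*Proof of Theorem 1.5.* By Propositions 7.1 and 7.2, the algorithm outputs $ab$ exactly if the formula is unsatisfiable. The instance has $\log n\le m^{3/4}\,\mathrm{polylog}\,m$. □

## 8. Conclusion

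On every instance of the linear ordering problem, all pairs and positions that survive a perturbation of fixed size can be certified in quasi-polynomial time. Under the Almost-Exponential Time Hypothesis, polynomial time does not suffice to certify all such pairs. It does suffice to leave only a constant multiple of the number of fragile pairs open.

Three limitations remain. The dependence on $\epsilon$ is far too large for practical use, and we report no experiments. Robustness is measured against the largest weight, so the guarantees can be weak on sparse instances. Finally, the best exponent $\beta$ for which Theorem 1.3 holds with time $\exp(O(\log^\beta n))$ is determined only to lie between $4/3$ and $3$.

## A. Proofs

*Proof of Lemma 3.1.* Let $x_a=\max I_a-\pi(a)$ and $y_a=\pi(a)-\min I_a$. Suppose $\pi(a)<\pi(b)$ and $I_a$, $I_b$ overlap. Then
$$\pi(b)-\pi(a)<x_a+y_b\le2\max\{x_a,y_b\}.$$
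There are at most $2\sum_ax_a+2\sum_by_b=2\sum_a\operatorname{len}I_a$ such pairs.

If $\{a,b\}$ is fragile, then $J_a$ and $J_b$ overlap, so $N_\epsilon\le2\sum_a\operatorname{len}J_a$. Conversely, the position of $a$ is one plus its number of predecessors. So $\operatorname{len}J_a$ is at most the number of fragile pairs that contain $a$. □

*Proof of Lemma 3.2.* It suffices that, for every nonempty $U\subseteq A$, some member of $\Phi(w)$ orders $U$ within $\theta|U|^2$ of optimally. Let $m=|U|$ and $q=\lceil4/\theta\rceil$. For a labeling $\lambda$ of $U$ by integers, let
$$\Psi(\lambda)=\tfrac12\sum_{\lambda(u)<\lambda(v)}w_{uv}.$$
For orders of $U$, this is a constant minus the cost. Each unordered pair contributes a term in $[-1,1]$.

A partition of $U$ into parts of size at most $\lceil m/q\rceil$ has at most $m^2/(2q)$ pairs within parts. Cutting an optimal order of $U$ into $q$ such parts thus gives a labeling $\lambda\colon U\to[q]$ that loses at most $m^2/(2q)$.

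Fix an enumeration of $A$. Cut it into $q$ intervals, each containing at most $\lceil m/q\rceil$ elements of $U$, and process these intervals in turn. For the current labeling $\lambda$, let
$$f(v,i)=\tfrac12\sum_{u\in U}w_{vu}\operatorname{sign}(\lambda(u)-i).$$
Estimate $f(v,i)/m$ from $q^4$ independent uniform samples $u\in U$, together with their labels. The expected absolute error is at most $1/q^2$. So for some sample, the errors in $f$, summed over all $i\in[q]$, average at most $m/q$ over the elements of $U$ in the interval. Give each $v\in A$ in the interval the least label that maximizes the estimate.

The resulting change in $\Psi$ equals the sum of the changes in $f(v,\cdot)$, up to an error of at most $4$ for each pair of $U$ within the interval. Over all intervals, $\Psi$ drops by at most $m^2/q+2m^2/q$.

Finally, break ties between equal labels by the enumeration or by its reverse. One of these two choices does not decrease $\Psi$. The total loss is at most $4m^2/q\le\theta m^2$.

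The resulting order of $A$ is determined by $q$ endpoints, $q^5$ labeled samples and one bit. Let $\Phi(w)$ consist of the orders obtained from all choices of these data. □

*Proof of Lemma 5.1.* An *update* with $h\in\mathcal H$ multiplies a distribution pointwise by $1+\theta h/2$ and normalizes it. Let the net consist of all distributions obtained from $\mathbf u_C$ by at most $j$ updates.

Fix $S$ and start with $g=\mathbf u_C$. The relative entropy of $\mathbf u_S$ with respect to $g$ is initially $\ln(|C|/b)$. While some $h$ has $\langle\mathbf u_S-g,h\rangle>\theta$, update with $h$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$, the relative entropy drops by
$$\big\langle\mathbf u_S,\ln(1+\theta h/2)\big\rangle-\ln\big(1+\theta\langle g,h\rangle/2\big)\ge\theta^2/4\ge\ln(1+\theta^2/4).$$
It stays nonnegative, so there are at most $j$ updates. □

*Proof of Lemma 5.2.* On $W$ we have $D\le3L$. Let $Q\subseteq W$ be an interval and $h\in\mathcal H$. At most two slots meet $Q$ without being contained in it. They are not singletons, so each has size at most $3\theta L$ by (5). As $\sigma$ fits the sketch,
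$$\Big|\sum_{i\in Q}\big(h(\sigma_i)-\langle g_i,h\rangle\big)\Big|\le2\theta\cdot3L+2\cdot2\cdot3\theta L=18\theta L. \tag{9}$$
This proves the first inequality.

For the second, write $w_W(\sigma,\tau)=\sum_{i<j}h_\tau(\sigma_i,\sigma_j)$, with $i,j\in W$. For each fixed $i$, use (9) to replace every $\sigma_j$ by $v\sim g_j$. Then, for each fixed $j$ and $v$, use (9) to replace every $\sigma_i$ by $u\sim g_i$. Each of the two passes changes the sum by at most $3L\cdot18\theta L$. □

*Proof of Lemma 6.4.* Apply the covering argument to the positions $p$ with $m(p)>0$, using $\lambda_p=m(p)$. Let $Z$ be the selected set.

Suppose $\Lambda(t)>0$, with the maximum attained at $p$. Then $|p-t|<Km(p)$ and $\Lambda(t)\le Km(p)$. So some $z\in Z$ has $|t-z|\le(K+2)m(z)$ and $\Lambda(t)\le Km(z)$. Hence
$$\sum_t\Lambda(t)\le3K^2\sum_{z\in Z}m(z)^2 .$$

Among the elements counted by $m(z)$, the $i$-th closest to $z$ is at distance at least $i/2$. It is counted by $m(p)$ for every $p$ from $z$ (included) to its own position (excluded). At least $i/2$ of these $p$ lie within distance $m(z)$ of $z$. Therefore
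$$\sum_{|p-z|\le m(z)}m(p)\ge m(z)^2/4 .$$
These ranges are disjoint for $z\in Z$, and $\sum_pm(p)\le2\sum_v\lfloor r(v)\rfloor$. Thus $\sum_{z\in Z}m(z)^2\le8\sum_v\lfloor r(v)\rfloor$, which proves the claim. □
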